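\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Rateless Codes for an Unknown Channel:\\ A Short Proof of the Finite-Message Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blits gave an explicit achievable rate for sending one of $M$ equiprobable messages over an unknown discrete memoryless channel with finite alphabets. His scheme uses a shared random codebook, decision feedback, and a sequential decoder based on the Jeffreys mixture. We give a short, self-contained proof of this theorem with the same decoder and the same constants. It covers every codebook prior with positive mutual information, which equals the capacity when the prior is optimal.

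Jensen's inequality on one box shows that the decoding metric stays above an i.i.d.\ random walk, up to a constant. The problem thus becomes a first passage over a fixed level. No maximum-likelihood regret bound, Stirling approximation or moving boundary is needed. The argument also closes a gap in the original treatment of the last step before stopping.
\end{abstract}

\section{Introduction}
\subsection{Background}
A rateless encoder sends symbols of an infinite codeword until the receiver tells it to stop. A receiver that knows the channel can stop when the likelihood ratio of some codeword reaches a threshold. Blits \cite{Blits} showed that a receiver that does not know the channel can use a mixture over all channels instead. His main new result, \cite[Theorem 4]{Blits}, gives the resulting rate for a finite message set. This is the theorem proved here.

The difficulty is that the logarithm of a mixture is not a sum of independent terms. The proof in \cite{Blits} compares the mixture with the maximum-likelihood channel by importing a regret bound of Xie and Barron \cite{XB}. This produces a boundary that grows like $\ln n$, and hence an implicit inequality for the decoding time $T$ that contains $\E\{\ln T\}$. The logarithm is then linearized. That proof also takes the mean of the last increment before stopping to be the capacity, which is not valid in general (Section \ref{sec:known}).

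We bypass the regret bound and the moving boundary. The mixture is restricted to a single box of channels that does not depend on the data or on the time. The box is placed so that one application of Jensen's inequality gives a loss that is \emph{linear} in time, and such a loss only lowers the drift of the known-channel random walk. Capping the steps of this walk takes care of the last increment. The constants of the theorem can then be read off directly.

\subsection{Outline}
Section \ref{sec:def} describes the model and Section \ref{sec:prev} reviews related work. The complete proof is in Section \ref{sec:rate}. Section \ref{sec:known} discusses the known channel, Section \ref{sec:ext} treats unequal message probabilities, and Section \ref{sec:sum} sums up.

\section{Definitions and Notation}\label{sec:def}
The channel $p(y|x)$ is memoryless, with finite alphabets $\mathcal X$ and $\mathcal Y$. Put
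\[
 m=|\mathcal X|,\qquad k=|\mathcal Y|,\qquad d=mk/2 .
\]
Information is measured in nats, except where bits are named.

The terminals share $M$ independent infinite codewords $\mathbf c_1,\dots,\mathbf c_M$, whose symbols are i.i.d.\ with a prior $q$. We write $C=I(X;Y)$ for the mutual information under $q$. In \cite{Blits} the prior is capacity-achieving, so that $C$ is the capacity, but we assume only that $C>0$. This implies $m,k\ge2$. The backward channel is $\theta(x|y)=\Pr\{X=x\mid Y=y\}$, chosen arbitrarily for outputs of probability zero. For any backward channel $\phi$ let
\[
 p_\phi(x^n|y^n)=\prod_{t\le n}\phi(x_t|y_t),\qquad\text{and let}\qquad q(x^n)=\prod_{t\le n}q(x_t).
\]

The message $W$ is uniform and independent of the codebook. The encoder sends $\mathbf c_W$ until the decoder announces a decision, at time $T$. The \emph{effective rate} is $R=\ln M/\E\{T\}$, and $P_e$ is the error probability. Both are averaged over the message, the codebook and the channel. In the analysis we let the outputs $Y_1,Y_2,\dots$ of $\mathbf c_W$ continue after time $T$.

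\section{Previous Results}\label{sec:prev}
Shulman \cite{Shulman} and Tchamkerten and Telatar \cite{TT} obtained asymptotic results for unknown channels by thresholding the empirical mutual information. Polyanskiy, Poor and Verd\'u \cite{PPV} gave non-asymptotic bounds for a known channel. Lomnitz and Feder \cite{LF} studied conditional-probability metrics for channels with no statistical model.

More recently, Yavas and Tan \cite{YT} found a second-order asymptotic bound for the empirical mutual information decoder over channels with positive entries. Their proof uses nonlinear renewal theory and a refined method of types. Yavas \cite{Yavas} uses mixture scores for unknown Gaussian channels. These results concern other decoders, and we know of no later proof of the finite-$M$ formula of \cite{Blits}. The route through a regret bound, a logarithmic boundary and Wald's identity is still in use in sequential testing, for example in \cite[Theorem 5.5(v)]{Wang}. For the Jeffreys, or Krichevsky--Trofimov \cite{KT}, mixture, the regret bound is usually obtained by evaluating a Dirichlet integral and applying Stirling's formula \cite{XB}, \cite[Appendix I]{BGG}.

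The general tools used below are all known. Bounding a mixture by Jensen's inequality on a neighbourhood of the true parameter is the idea behind Barron's resolvability bounds \cite{Barron}; see also Kakade and Ng \cite{KN}. The spherical form of the Jeffreys prior is classical. Capping the steps before using Wald's identity \cite{Wald} comes from the usual proof of the elementary renewal theorem. The error bound is Ville's inequality \cite{Ville}, which is also the argument of \cite{Blits}, written here as a Kraft sum. Our contribution is the choice of box in Lemma \ref{lem} and the resulting proof of the theorem.

\section{Rateless Coding -- Unknown Channel}
\subsection{Achievable Rate for an Unknown Channel}\label{sec:rate}
The Jeffreys prior on probability vectors $(\phi_1,\dots,\phi_m)$ is
\[
 J(d\phi)=\frac{d\phi_1\cdots d\phi_{m-1}}{B\sqrt{\phi_1\cdots\phi_m}},
 \qquad B=\frac{\Gamma(1/2)^m}{\Gamma(m/2)} .
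\]
Let $p_U(x^n|y^n)$ be the average of $p_\phi(x^n|y^n)$ when the $k$ vectors $\phi(\cdot|y)$ are drawn independently from $J$. The decoder of \cite{Blits} stops as soon as the first $n$ symbols $x^n$ of some codeword satisfy
\begin{equation}\label{eq:dec}
 p_U(x^n|Y^n)\ \ge\ A\,q(x^n),\qquad A=M/\epsilon .
\end{equation}
It outputs the corresponding message, and a tie counts as an error. The constant in the rate formula is
\begin{equation}\label{eq:beta}
 \beta=k\Bigl(\ln B+\frac{m^2}{4}+\frac m2-\frac{m-1}{2}\ln 2\pi\Bigr).
\end{equation}

We first show that the mixture loses at most a fixed amount at the start and a fixed amount per symbol.

\begin{lemma}\label{lem}
For $v\ge2$ put
\[
 \eta=\frac{m-1}{v},\qquad c=\ln B+\frac{m^2}{4}+\frac{m-1}{2}\ln\frac{v}{12}.
\]
Then, for every backward channel $\theta$, every $n\ge0$ and all $x^n,y^n$,
\[
 p_U(x^n|y^n)\ \ge\ e^{-kc-n\eta}\,p_\theta(x^n|y^n).
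\]
\end{lemma}

\begin{proof}
Both sides factor over the $k$ output letters. It is therefore enough to show, for a probability vector $\theta$ and counts $n_1,\dots,n_m$ with sum $n$, that
\[
 F:=\int\prod_i\phi_i^{n_i}\,J(d\phi)\ \ge\ e^{-c-n\eta}\prod_i\theta_i^{n_i}.
\]
We may assume that the right side is positive. Terms with $n_i=0$ are omitted below.

Relabel so that $\theta_m\ge1/m$. Fix $u_m=\sqrt{\theta_m}$ and substitute $\phi_i=u_i^2/\|u\|^2$, with $u_1,\dots,u_{m-1}>0$. Since $\partial\phi_i/\partial u_j=2u_j(\delta_{ij}-\phi_i)/\|u\|^2$, the Jacobian is $\phi_m\prod_{j<m}(2u_j/\|u\|^2)$. Hence
\begin{equation}\label{eq:F}
 F=\frac{2^{m-1}u_m}{B}\int\frac{\prod_i u_i^{2n_i}}{\|u\|^{2n+m}}\,du_1\cdots du_{m-1}.
\end{equation}

For $i<m$ choose the interval $[a_i,b_i]\subset[0,\infty)$ with
\[
 a_ib_i=\theta_i,\qquad b_i-a_i=\sqrt{3/v},
\]
and let $(u_1,\dots,u_{m-1})$ be uniform on the product of these intervals. The logarithm lies above its chords, and the second moment of a uniform variable is explicit, so
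\[
 \E\{\ln u_i^2\}\ge\ln a_i+\ln b_i=\ln\theta_i,
 \qquad
 \E\{u_i^2\}=a_ib_i+\frac{(b_i-a_i)^2}{3}=\theta_i+\frac1v .
\]
Also $u_m^2=\theta_m$, and so $\E\{\ln\|u\|^2\}\le\ln\E\{\|u\|^2\}=\ln(1+\eta)\le\eta$. Restrict \eqref{eq:F} to the box and apply Jensen's inequality:
\[
 \ln F\ \ge\ \ln\frac{(12/v)^{(m-1)/2}}{B\sqrt m}+\sum_i n_i\ln\theta_i-\Bigl(n+\frac m2\Bigr)\eta .
\]
This is the claim, because $\frac12\ln m+\frac m2\eta\le\frac m4+\frac{m(m-1)}4=\frac{m^2}4$.
\end{proof}

The next statement is \cite[Theorem 4]{Blits}, converted from bits to nats.

\begin{theorem}\label{thm}
Let $M\ge2$, $0<\epsilon<1$ and $C>0$. The decoder \eqref{eq:dec} has $P_e\le\epsilon$, and its effective rate satisfies
\begin{equation}\label{eq:rate}
 R\ \ge\ \frac{C\left(1-\dfrac{d}{\ln M}\right)}
 {1+\dfrac{C+\beta-\ln\epsilon+d\,(\ln\ln M-\ln C-1)}{\ln M}} .
\end{equation}
\end{theorem}

\begin{proof}
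\emph{Decoding time.} Fix the message and any $v>d/C$. Since $C\le\ln k\le k/2$, we have $v>m\ge2$. Let $X_t$ be the transmitted symbols, and define
\[
 Z_t=\ln\frac{\theta(X_t|Y_t)}{q(X_t)},\qquad
 V_t=\min(Z_t,\ln v)-\eta,\qquad S_n=V_1+\dots+V_n .
\]
The $V_t$ are i.i.d.\ and take finitely many values. We have $\E\{Z_t\}=C$ and $\E\{e^{Z_t}\}=\sum_{x,y}p(y|x)\theta(x|y)\le k$. As $\ln r\le r/2$ for all $r>0$, the cap lowers $Z_t$ by at most $e^{Z_t}/(2v)$. Using $k\ge2$, we get
\[
 \E\{V_t\}\ \ge\ C-\frac{k}{2v}-\frac{m-1}{v}\ \ge\ C-\frac dv\ >\ 0 .
\]

For $0\le n<T$ the transmitted codeword is below the threshold, so Lemma \ref{lem} gives
\[
 S_n-kc\ \le\ \ln\frac{p_U(X^n|Y^n)}{q(X^n)}\ <\ \ln A .
\]
One more step adds at most $\ln v$. The event $\{T\ge t\}$ is independent of $V_t$, so Wald's identity applies to $T_N=\min(T,N)$ for each $N\ge1$:
\[
 \Bigl(C-\frac dv\Bigr)\E\{T_N\}\ \le\ \E\{S_{T_N}\}\ \le\ \ln A+kc+\ln v .
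\]
By \eqref{eq:beta} and $12>2\pi$ we have $kc\le\beta-d+(d-\frac k2)\ln v$, while $\ln v\le\frac k2\ln v$. Letting $N\to\infty$ yields
\begin{equation}\label{eq:time}
 \E\{T\}\ \le\ \frac{\ln A+\beta+d\,(\ln v-1)}{C-d/v}
 \qquad\text{for every } v>d/C .
\end{equation}
If $\ln M>d$, take $v=(\ln M)/C$. This gives \eqref{eq:rate}, even without the summand $C$ in its denominator. If $\ln M\le d$, the right side of \eqref{eq:rate} is not positive (Remark \ref{rem:small}), and there is nothing to prove.

\emph{Error probability.} By \eqref{eq:time} the decoder stops almost surely, so an error requires some wrong codeword to satisfy \eqref{eq:dec}. Condition on the outputs $y_1,y_2,\dots$, which are independent of the wrong codewords. Let $\mathcal S$ be the set of strings that satisfy \eqref{eq:dec} while none of their proper prefixes does. This set is prefix-free, so $\sum_{x^n\in\mathcal S}p_\phi(x^n|y^n)\le1$ for every $\phi$. By averaging, the same holds for $p_U$. A given wrong codeword therefore reaches the threshold with probability
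\[
 \sum_{x^n\in\mathcal S}q(x^n)\ \le\ \frac1A\sum_{x^n\in\mathcal S}p_U(x^n|y^n)\ \le\ \frac1A .
\]
Hence $P_e\le(M-1)/A<\epsilon$.
\end{proof}

\begin{remark}\label{rem:small}
When $\ln M\le d$ the numerator of \eqref{eq:rate} is not positive. We check that the denominator is always positive. Put $s=m/2\ge1$ and $v=(\ln M)/C$. From $M\ge2$ and $C\le\ln m\le m/e$ we get $2/v\le es$. Also $\Gamma(s)\le s^{s-1}$, by induction from $1\le s\le2$, and $\ln s\le s/e$. Thus
\[
 \frac{\beta+d(\ln v-1)}{k}=s^2+\frac{\ln2\pi}{2}-\ln\Gamma(s)-s\ln\frac2v
 \ \ge\ s^2+0.9-s-\frac{(2s-1)s}{e}.
\]
The last quadratic has no real root and is positive. For such small $M$, \eqref{eq:time} still gives a finite bound on the decoding time.
\end{remark}

\subsection{Discussion: the Known Channel Case}\label{sec:known}
The cap in the proof above replaces the step $\E\{Z_T\}=C$ used in \cite{Blits}. That step can fail because $T$ depends on $Z_T$, and large increments are the ones likely to cause a crossing. In Theorem \ref{thm} the stated constants leave room for the correction.

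The known-channel formulas of \cite[Theorems 1 and 2]{Blits} leave no such room, and they do not hold for every channel. In bits, both assert $\E\{T\}\le(\log_2(M/\epsilon)+C)/C$ when $\epsilon\le1/\log_2M$. Take the erasure channel with $2^{20}$ inputs that delivers each symbol with probability $1/20$, so that the capacity is one bit. For $M=2$ and $\epsilon=1/4$ the assertion is $\E\{T\}\le4$. For any code, the expected number of delivered symbols up to time $T$ is $\E\{T\}/20$. If none is delivered, the decoder gives the answer it would give on the all-erasure sequence, and that answer is independent of the message. Hence $3/4\le\E\{T\}/20+1/2$, which forces $\E\{T\}\ge5$.

The asymptotic form of \cite[Theorem 2]{Blits} remains true, even for the universal decoder. Fix the channel and $\epsilon$, and let $M$ grow. Apply Theorem \ref{thm} with error target $1/\ln M$ and, as in \cite{PPV,Blits}, give up at time zero with probability $\epsilon-1/\ln M$. The error probability is at most $\epsilon$, and the rate is at least $\frac{C}{1-\epsilon}\bigl(1-O(\ln\ln M/\ln M)\bigr)$.

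\section{Extensions}\label{sec:ext}
Suppose that message $w$ has probability $\pi(w)>0$, known to the decoder. Following \cite{Blits}, give it the threshold $A_w=1/(\epsilon\pi(w))$. The Kraft sum gives $P_e\le\sum_w1/A_w=\epsilon$. Conditionally on $W=w$, the proof of \eqref{eq:time} holds with $A_w$ in place of $A$. Averaging over $w$,
\[
 \E\{T\}\ \le\ \frac{H(W)-\ln\epsilon+\beta+d\,(\ln v-1)}{C-d/v}
 \qquad\text{for every } v>d/C .
\]
For $\ln M>d$, the choice $v=(\ln M)/C$ gives the joint source-channel rate for a known source and an unknown channel stated in \cite[Section 6.3]{Blits}.

\section{Summary}\label{sec:sum}
The finite-message rate of the Jeffreys mixture decoder follows from Jensen's inequality on a box, Wald's identity for a capped random walk, and a Kraft sum. The sides of the box have geometric means $\sqrt{\theta_i}$. Because of this choice, the only loss per symbol comes from renormalizing, and it is at most $(m-1)/v$ for every channel, including channels with zero entries.

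\begin{thebibliography}{99}
\bibitem{Blits} N.~Blits, \emph{Rateless Codes for Finite Message Set}, M.Sc.\ thesis supervised by M.~Feder, Tel Aviv University, 2012. arXiv:1201.5838.
\bibitem{XB} Q.~Xie and A.~R.~Barron, ``Asymptotic minimax regret for data compression, gambling, and prediction,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~46, no.~2, 2000.
\bibitem{Shulman} N.~Shulman, \emph{Communication over an Unknown Channel via Common Broadcasting}, Ph.D.\ thesis, Tel Aviv University, 2003.
\bibitem{TT} A.~Tchamkerten and \.I.~E.~Telatar, ``Variable length coding over an unknown channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~52, no.~5, 2006.
\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~57, no.~8, 2011.
\bibitem{LF} Y.~Lomnitz and M.~Feder, ``Communication over individual channels -- a general framework,'' arXiv:1203.1406.
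\bibitem{YT} R.~C.~Yavas and V.~Y.~F.~Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' arXiv:2401.16726.
\bibitem{Yavas} R.~C.~Yavas, ``Variable-length feedback coding with universal decoding and bandit channel selection,'' arXiv:2610.36818.
\bibitem{Wang} R.~Wang, ``The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs,'' arXiv:2610.24345.
\bibitem{KT} R.~E.~Krichevsky and V.~K.~Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~27, no.~2, 1981.
\bibitem{BGG} S.~Boucheron, A.~Garivier and E.~Gassiat, ``Coding on countably infinite alphabets,'' arXiv:0801.2456.
\bibitem{Barron} A.~R.~Barron, ``Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems,'' in \emph{Bayesian Statistics 6}, Oxford University Press, 1998.
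\bibitem{KN} S.~M.~Kakade and A.~Y.~Ng, ``Online bounds for Bayesian algorithms,'' in \emph{Advances in Neural Information Processing Systems 17}, 2005.
\bibitem{Wald} A.~Wald, \emph{Sequential Analysis}, Wiley, 1947.
\bibitem{Ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}, Gauthier-Villars, 1939.
\end{thebibliography}
\end{document}
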